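\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bX}{\boldsymbol{\mathcal{X}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fe}{F_{\mathrm e}}
\newcommand{\bc}{\beta_{\mathrm c}}
\newcommand{\dc}{\delta_{\mathrm c}}
\newcommand{\nc}{\mathrm{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\stopbox}{\hfill$\square$}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
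\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Convergence Proof for Semi-decentralized Douglas--Rachford Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the semi-decentralized Douglas--Rachford algorithm of Belgioioso and Grammatico converges to a generalized aggregative equilibrium. First, we show that their extended monotonicity assumption makes the game mapping the subdifferential of one convex function. Then, we exhibit a symmetric matrix in whose metric the algorithm, in its own variables, is a proximal-point iteration. Completing squares shows that this matrix is positive definite exactly for the admissible step sizes. The proof covers nonsmooth and extended-valued costs, computes no resolvent, and invokes no convergence or fixed-point theorem.
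\end{abstract}

\section{Introduction}

\subsection*{Equilibrium seeking in aggregative games}
In an average aggregative game, the cost of an agent is determined by its own decision and by the population average. Such games model, for instance, the use of a power grid or of a congested network by many self-interested users. An algorithm for them is semi-decentralized if the agents exchange information only with a coordinator, which sees only averages.

Belgioioso and Grammatico \cite{BG} derived such an algorithm from the Douglas--Rachford (DR) splitting, for games with affine coupling constraints. Their main result \cite[Th.~1]{BG} is the global convergence of all its iterates under a monotonicity assumption on an extended space.

\subsection*{Review of the available arguments}
The proof in \cite{BG}, which is the only proof of this theorem that we know, has five stages:
\begin{enumerate}
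\item the game is related to an $(N+1)$-player game through duality for generalized variational inequalities;
\item an existence theorem for such inequalities provides an equilibrium;
\item the optimality conditions are split into two operators, which are shown to be maximally monotone;
\item both resolvents are computed, and the four resulting blocks of recursions are reduced to the algorithm by eliminating variables and changing parameters;
\item the DR convergence theorem \cite[Th.~26.11]{BC} is applied.
\end{enumerate}
Later treatments of the DR method, such as \cite{BCLN}, streamline the theorem used in the last stage. They do not remove the need for the first four.

\subsection*{Why a proximal-point argument?}
For a proximal-point iteration, the distance to every solution is nonincreasing, and in finite dimension convergence follows in a few lines \cite{R76}. He and Yuan \cite{HY} observed that the primal--dual method of Chambolle and Pock \cite{CP} is such an iteration in a suitable non-diagonal metric. We borrow their idea. Preconditioning matrices of the same kind have been used for other equilibrium seeking algorithms in \cite{YP,BG18,BG23,BBG}.

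Our second ingredient also has a precedent. For differentiable games under partial-decision information, Bianchi, Belgioioso and Grammatico \cite[\S 4.1, footnote~1]{BBG} note that monotonicity on the extended space forces each partial gradient to be independent of the other agents' decisions. Lemma~\ref{lem:pot} below is a set-valued, aggregative version of their remark.

\subsection*{Contribution of this paper}
We replace the five stages with a direct verification. The main step is to find the matrix $\Phi$ in \eqref{eq:Phi}, for which the updates of the algorithm are the rows of a single inclusion,
\[
\Phi(\bw^k-\bw^{k+1})\in\T(\bw^{k+1}),
\]
where $\T$ is the operator in the statement of the theorem. No auxiliary game, splitting or change of variables is needed, and a zero of $\T$ is obtained by minimizing a convex function on a compact set. We use no result of \cite{BG}, and from the literature only the textbook facts (F1)--(F3) below. We also correct a factor $N$ in the printed definition of $\T$ (Remark~\ref{rem:scale}).

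\subsection*{Basic notation}
We write $\overline\R=\R\cup\{\infty\}$, $\col(\cdot)$ for stacked vectors, $\mathbf 1_N$ for the all-ones vector, and $\otimes$ for the Kronecker product. For $Q\succ0$, $\norm{z}_Q^2=z^\top Qz$. For a convex set $K$, the symbols $\ri K$, $\iota_K$, $\nc_K=\partial\iota_K$ and $\proj_K$ stand for its relative interior, indicator function, normal cone and projection.

\subsection*{Operator theoretic definitions and facts}
For $h:\R^p\to\overline\R$, we have $u\in\partial h(z)$ if $h(z)<\infty$ and $h(z')\ge h(z)+u^\top(z'-z)$ for all $z'$. A set-valued mapping is monotone if $(u-u')^\top(z-z')\ge0$ for all $(z,u)$, $(z',u')$ in its graph. It is maximally monotone if, in addition, it has no proper monotone extension. Its set of zeros is denoted by $\zer(\cdot)$.

Let $h$ be proper and convex, and $K$ compact and convex.

\smallskip\noindent
\textbf{(F1)} The lower semicontinuous (lsc) hull $\cl h$ is proper and convex, with $\ri\dom\cl h=\ri\dom h$. Its subdifferential extends $\partial h$, is monotone, and has closed graph \cite[Th.~7.4, Cor.~7.4.1, Cor.~23.5.2, \S24]{R70}.

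\smallskip\noindent
\textbf{(F2)} If $\ri\dom h\cap\ri K\neq\varnothing$, then $\partial(h+\iota_K)=\partial h+\nc_K$ \cite[Th.~23.8]{R70}.

\smallskip\noindent
\textbf{(F3)} Let $h$ be lsc, let $B$ be a matrix, and let some $z\in\ri\dom h\cap\ri K$ satisfy $Bz\le0$. Then $h$ has a minimizer $z^*$ on $\{z\in K\mid Bz\le0\}$, and there is $\lambda\ge0$ with $\lambda^\top Bz^*=0$ and $0\in\partial h(z^*)+\nc_K(z^*)+B^\top\lambda$ \cite[Th.~28.2, 28.3]{R70}.

\section{Generalized aggregative games}

\subsection{Mathematical formulation}
Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\R^n$ and pays $f_i(x_i,M\bx)$. Here $f_i:\R^n\times\R^n\to\overline\R$, $\bx=\col(x_1,\dots,x_N)$, and $M:=\frac1N\mathbf 1_N^\top\otimes I_n$ is the averaging matrix. With $\bO:=\prod_i\Omega_i$, $A_i\in\R^{m\times n}$ and $b_i\in\R^m$, the feasible set is
\[
\textstyle \bX:=\{\bx\in\bO\mid \sum_{i}(A_ix_i-b_i)\le0\}.
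\]
For each $i$, fix one point $w_i\in\frac1N\sum_{j\ne i}\Omega_j$.

\smallskip
\begin{standing}[Constraints]\label{as:sets}
The sets $\Omega_i$ are compact and convex, and Slater's condition holds: some $\bx\in\bX$ has $x_i\in\ri\Omega_i\cap\ri\dom f_i(\cdot,w_i)$ for all $i$.
\stopbox
\end{standing}

\smallskip
\begin{standing}[Costs]\label{as:cvx}
Each function $f_i(\cdot,w_i)$ is convex.
\stopbox
\end{standing}

\smallskip
\begin{remark}
Assumption~\ref{as:cvx} is the part of \cite[Ass.~2]{BG} that we need. In Assumption~\ref{as:sets}, the reference to $\dom f_i$ is void for finite costs, which is the case treated by the proof in \cite{BG} (the proof of its Lemma~1 uses full domain). A point of $\bO$ that satisfies the coupling constraints strictly is then sufficient, since $\ri\bO$ is dense in $\bO$. For extended-valued costs, Slater's condition has to involve the domains. Otherwise $f_i$ could be the indicator of a point outside $\Omega_i$, and no variational equilibrium would exist.
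\stopbox
\end{remark}

\subsection{Variational aggregative equilibria}
Treating the average as a free variable $\sigma\in\R^n$ gives the extended pseudo-subdifferential
\[
\textstyle \Fe(\bx,\sigma):=\prod_{i=1}^N\partial_{x_i}f_i(x_i,\sigma).
\]

\begin{definition}
A point $\bx\in\bX$ is a variational generalized aggregative equilibrium (v-GAE) if some $\bu\in\Fe(\bx,M\bx)$ satisfies $\bu^\top(\bx'-\bx)\ge0$ for all $\bx'\in\bX$.
\stopbox
\end{definition}

\section{Equilibria as zeros of a subdifferential plus a skew-symmetric mapping}

Let $P:=\mathbf 1_N^\top\otimes I_m$ and
\[
\bC:=\{(\bx,\by)\mid \bx\in\bO,\ y_i=A_ix_i-b_i\ \text{for all } i\}.
\]
The set $\bC$ is an affine copy of $\bO$, on which the coupling constraint reads $P\by\le0$. In particular, the Slater point lifts to a point of $\ri\bC$ with $P\by\le0$.

For $\bw=\col(\bx,\by,\sigma,\mu,\lambda)$, the operator of \cite{BG} is
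\begin{equation}\label{eq:T}
\T(\bw):=
\begin{bmatrix}
(\Fe(\bx,\sigma)\times\{0\})+\nc_{\bC}(\bx,\by)\\ 0\\ 0\\ \nc_{\R^m_{\ge0}}(\lambda)
\end{bmatrix}+S\bw,
\end{equation}
where the first entry covers both $\bx$ and $\by$, and $S$ is the skew-symmetric matrix given by
\[
S\bw:=\col(-M^\top\mu,\ P^\top\lambda,\ \mu,\ M\bx-\sigma,\ -P\by).
\]

\begin{remark}[Scaling of the multiplier]\label{rem:scale}
Formula \cite[(8)]{BG} is printed with $P/N$ in place of $P$, whereas the proof there works with $P$, see \cite[(20) and Lemma~2(ii)]{BG}. The zeros of the printed version are those of \eqref{eq:T} with $\lambda$ replaced by $N\lambda$, so our results transfer to it by this rescaling. Section~\ref{sec:ex} shows that \eqref{eq:T} is the version that matches the algorithm.

The same formula writes $\nc_{\bC}$ as a pair of partial subdifferentials; the joint cone is meant, see \cite[(9)]{BG}. If the two are instead read separately, then $\partial_{\by}\iota_{\bC}=\R^{mN}$ on $\bC$, and every zero of \eqref{eq:T} is a zero of \cite[(8)]{BG} without rescaling.
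\stopbox
\end{remark}

\smallskip
The last hypothesis is \cite[Ass.~3]{BG}.

\smallskip
\begin{standing}[Extended monotonicity]\label{as:mon}
The operator $(\bx,\sigma)\mapsto\Fe(\bx,\sigma)\times\{0\}$ on $\R^{nN}\times\R^n$ is maximally monotone.
\stopbox
\end{standing}

\smallskip
Define the proper, lsc, convex functions
\begin{align*}
g(\bx)&:=\textstyle\sum_i g_i(x_i),\quad\text{where } g_i:=\cl f_i(\cdot,w_i),\\
\psi(\bw)&:=g(\bx)+\iota_{\bC}(\bx,\by)+\iota_{\R^m_{\ge0}}(\lambda).
\end{align*}
For finite costs, $g_i$ is simply $f_i(\cdot,w_i)$. The next two statements reduce the equilibrium problem to the minimization of $g$. All proofs are in the Appendix.

\smallskip
\begin{lemma}\label{lem:pot}
For all $(\bx,\sigma)$, $\Fe(\bx,\sigma)=\partial g(\bx)$. Consequently, $\T=\partial\psi+S$ is monotone and has closed graph.
\stopbox
\end{lemma}

\smallskip
\begin{proposition}\label{prop:zer}
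The operator $\T$ has a zero, and the $\bx$-component of every zero is a v-GAE.
\stopbox
\end{proposition}

\section{Semi-decentralized equilibrium seeking as a proximal-point iteration}

\subsection{The algorithm}
We recall \cite[Alg.~1]{BG}. The coordinator receives only the averages $\hat x:=M\bx$ and $\hat y:=\frac1NP\by$.

\medskip
\noindent\begin{minipage}{\columnwidth}
\hrule\smallskip
\textsc{Algorithm 1} (Belgioioso and Grammatico)
\smallskip\hrule\medskip
\textbf{Step sizes}: $\gamma_1,\dots,\gamma_N,\alpha,\bc,\dc>0$ such that
\begin{equation}\label{eq:steps}
\tfrac1{\dc}>\hat\gamma,\qquad \tfrac1{\bc}>\alpha+\tfrac{\hat\gamma}N,\qquad
\hat\gamma:=\tfrac1N\textstyle\sum_i\gamma_i.
\end{equation}
\textbf{Start}: $x_i^0\in\Omega_i$, $y_i^0=A_ix_i^0-b_i$, $\sigma^0=\hat x^0$, $\mu^0=0$, $\lambda^0\ge0$.

\smallskip
\textbf{Agents}: for every $i$,
\begin{align*}
x_i^{k+1}&=\argmin_{z\in\Omega_i}\ f_i(z,\sigma^k)+(A_i^\top\lambda^k-\tfrac1N\mu^k)^\top z\\
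&\hspace{7em}+\tfrac1{2\gamma_i}\norm{z-x_i^k}^2_{I+A_i^\top A_i},\\
y_i^{k+1}&=A_ix_i^{k+1}-b_i.
\end{align*}
\textbf{Coordinator}:
\begin{align*}
\lambda^{k+1}&=\proj_{\R^m_{\ge0}}\big(\lambda^k+\dc(2\hat y^{k+1}-\hat y^k)\big),\\
\mu^{k+1}&=\mu^k-\bc(2\hat x^{k+1}-\hat x^k-\sigma^k+\alpha\mu^k),\\
\sigma^{k+1}&=\sigma^k-\alpha\mu^{k+1}.
\end{align*}
\hrule
\end{minipage}

\subsection{The metric and the convergence theorem}
Let $\bw^k:=\col(\bx^k,\by^k,\sigma^k,\mu^k,\lambda^k)$. With $D_p:=\diag(\gamma_1^{-1},\dots,\gamma_N^{-1})\otimes I_p$, define the symmetric matrix
\begin{equation}\label{eq:Phi}
\Phi:=\begin{bmatrix}
D_n&0&0&M^\top&0\\
0&D_m&0&0&-P^\top\\
0&0&\frac1\alpha I&0&0\\
M&0&0&(\frac1{\bc}-\alpha)I&0\\
0&-P&0&0&\frac N{\dc}I
\end{bmatrix}.
\end{equation}
Its upper off-diagonal blocks cancel those in the first two rows of $S$. This reflects the fact that the agents move before the new multipliers are available.

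\smallskip
\begin{lemma}\label{lem:ppa}
(i) The matrix $\Phi$ is positive definite if and only if \eqref{eq:steps} holds. (ii) Algorithm~1 is well defined and, for all $k\ge0$,
\begin{equation}\label{eq:ppa}
\Phi(\bw^k-\bw^{k+1})\in\T(\bw^{k+1}).
\end{equation}
\stopbox
\end{lemma}

\smallskip
The main theorem of \cite{BG} follows from \eqref{eq:ppa}.

\smallskip
\begin{theorem}\label{th:main}
For all step sizes as in \eqref{eq:steps} and every initialization, the sequence $(\bw^k)_{k\ge0}$ of Algorithm~1 converges to a point $\col(\bx^*,\by^*,\sigma^*,\mu^*,\lambda^*)\in\zer\T$, and $\bx^*$ is a v-GAE.
\stopbox
\end{theorem}

\smallskip
\begin{remark}
Of the initialization, the proof uses only $y_i^0=A_ix_i^0-b_i$. Thus $\bx^0$, $\sigma^0$, $\mu^0$ and $\lambda^0$ may be arbitrary.
\stopbox
\end{remark}

\section{An illustrative example}\label{sec:ex}
Let $n=m=1$, $\Omega_i=[-1,1]$, $A_i=1$, $b_i=0$ and $f_i(x_i,\sigma)=\frac12(x_i-1)^2$. All three assumptions hold, and the only v-GAE is $\bx^*=0$, the projection of $\mathbf 1_N$ onto $\bX$. At the origin, $\nc_{\bC}=\{(t,-t)\mid t\in\R^N\}$. Since $\mu=0$ at any zero of $\T$, the first entry of \eqref{eq:T} gives $-1+t_i=0$ and $-t_i+\lambda=0$. Hence $\lambda^k\to1$ by Theorem~\ref{th:main}. With $P/N$ in place of $P$, the same equations would give $\lambda=N$. The rescaling in Remark~\ref{rem:scale} is therefore necessary when $N>1$.

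\section{Conclusion and outlook}
The convergence of the semi-decentralized DR algorithm follows from one inclusion and one sum of squares, and its step-size bounds are exactly the conditions for $\Phi\succ0$.

Lemma~\ref{lem:pot} also delimits the theorem: under Assumption~\ref{as:mon}, the marginal costs cannot depend on the average. This excludes price terms $(Q_i\sigma)^\top x_i$ with $Q_i\ne0$, such as those simulated in \cite[\S V]{BG}. We do not address the question, raised in \cite{BG}, of convergence under a monotonicity assumption on the original game alone.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:pot}}
The monotonicity in Assumption~\ref{as:mon} says that $(\bu-\bu')^\top(\bx-\bx')\ge0$ for $\bu\in\Fe(\bx,\sigma)$ and $\bu'\in\Fe(\bx',\sigma')$, whatever $\sigma$ and $\sigma'$ are. Hence
\[
\textstyle(\bx,\sigma)\mapsto\big(\bigcup_{s\in\R^n}\Fe(\bx,s)\big)\times\{0\}
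\]
is a monotone extension of $\Fe\times\{0\}$. By maximality, $\Fe$ does not depend on $\sigma$.

Neither does its $i$-th factor. Indeed, by maximality $\Fe$ is nonempty at some $\bx$, and if we vary only $x_i$, the other factors stay nonempty for every $\sigma$. Therefore, by (F1),
\[
\textstyle\Fe(\bx,\sigma)=\prod_i\partial_{x_i}f_i(x_i,w_i)\subseteq\partial g(\bx),
\]
and maximality gives equality. Now $\T=\partial\psi+S$ by (F2). The last two claims follow from (F1) and $S^\top=-S$.
\done

\subsection*{Proof of Proposition~\ref{prop:zer}}
By \eqref{eq:T} and Lemma~\ref{lem:pot}, $0\in\T(\bw)$ if and only if $\mu=0$, $\sigma=M\bx$ and, for some $\bu\in\partial g(\bx)=\Fe(\bx,M\bx)$,
\begin{gather*}
-\col(\bu,P^\top\lambda)\in\nc_{\bC}(\bx,\by),\\
\lambda\ge0,\qquad P\by\le0,\qquad\lambda^\top P\by=0.
\end{gather*}
These conditions have a solution by (F3), applied to the minimization of $g(\bx)$ over $(\bx,\by)\in\bC$ with $P\by\le0$.

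Any solution has $\bx\in\bX$. If $\bx'\in\bX$ and $(\bx',\by')\in\bC$ is its lift, then
\[
\bu^\top(\bx'-\bx)\ge\lambda^\top P(\by-\by')=-\lambda^\top P\by'\ge0.
\]
Thus $\bx$ is a v-GAE.
\done

\subsection*{Proof of Lemma~\ref{lem:ppa}}
(i) Completing the squares gives
\begin{align*}
\bw^\top\Phi\bw={}&\sum_{i=1}^N\tfrac1{\gamma_i}\Big(\norm{x_i+\tfrac{\gamma_i}N\mu}^2+\norm{y_i-\gamma_i\lambda}^2\Big)+\tfrac1\alpha\norm{\sigma}^2\\
&+\big(\tfrac1{\bc}-\alpha-\tfrac{\hat\gamma}N\big)\norm{\mu}^2+N\big(\tfrac1{\dc}-\hat\gamma\big)\norm{\lambda}^2.
\end{align*}
The vectors inside the norms form an invertible linear function of $\bw$. So $\Phi\succ0$ if and only if the last two coefficients are positive, which is \eqref{eq:steps}.

\smallskip
(ii) Write $\bw$ and $\bw^+$ for $\bw^k$ and $\bw^{k+1}$. Since $y_i=A_ix_i-b_i$, the agents' step amounts to minimizing $\sum_if_i(x_i',\sigma)+q(\bx',\by')$ over $(\bx',\by')\in\bC$, where
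\begin{align*}
q(\bx',\by'):={}&\lambda^\top P\by'-\mu^\top M\bx'\\
&+\tfrac12\norm{\bx'-\bx}_{D_n}^2+\tfrac12\norm{\by'-\by}_{D_m}^2.
\end{align*}
The lsc function $g+q$ has a minimizer $(\bx^+,\by^+)$ on the compact set $\bC$, and by (F2),
\begin{equation}\label{eq:opt}
-\nabla q(\bx^+,\by^+)\in(\partial g(\bx^+)\times\{0\})+\nc_{\bC}(\bx^+,\by^+).
\end{equation}
As $\partial g(\bx^+)=\Fe(\bx^+,\sigma)$ and $q$ is strictly convex, \eqref{eq:opt} and the subgradient inequality show that $(\bx^+,\by^+)$ is also the unique solution of the agents' step. So the algorithm is well defined.

By the definitions of $\Phi$ and $S$, the vector $\Phi(\bw-\bw^+)-S\bw^+$ equals
\[
\begin{bmatrix}
D_n(\bx-\bx^+)+M^\top\mu\\[2pt]
D_m(\by-\by^+)-P^\top\lambda\\[2pt]
\frac1\alpha(\sigma-\sigma^+)-\mu^+\\[2pt]
\frac1{\bc}(\mu-\mu^+)-(2\hat x^+-\hat x)+(\sigma^++\alpha\mu^+)-\alpha\mu\\[2pt]
\frac N{\dc}\big(\lambda+\dc(2\hat y^+-\hat y)-\lambda^+\big)
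\end{bmatrix}.
\]
The first two rows form the left-hand side of \eqref{eq:opt}. The third vanishes because $\sigma^++\alpha\mu^+=\sigma$. The fourth then vanishes by the update of $\mu$. The fifth lies in $\nc_{\R^m_{\ge0}}(\lambda^+)$, because $\lambda^+$ is the projection of $\lambda+\dc(2\hat y^+-\hat y)$. Since $\partial g(\bx^+)=\Fe(\bx^+,\sigma^+)$, comparison with \eqref{eq:T} gives \eqref{eq:ppa}.
\done

\subsection*{Proof of Theorem~\ref{th:main}}
Let $\bar\bw$ be any zero of $\T$; one exists by Proposition~\ref{prop:zer}. By \eqref{eq:ppa} and the monotonicity of $\T$, we have $(\bw^{k+1}-\bar\bw)^\top\Phi(\bw^k-\bw^{k+1})\ge0$, that is,
\begin{equation}\label{eq:fejer}
\norm{\bw^{k+1}-\bar\bw}_\Phi^2+\norm{\bw^k-\bw^{k+1}}_\Phi^2\le\norm{\bw^k-\bar\bw}_\Phi^2.
\end{equation}
Since $\Phi\succ0$, the sequence $(\bw^k)$ is bounded, and summing \eqref{eq:fejer} over $k$ shows that $\bw^k-\bw^{k+1}\to0$.

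Let $\bw^*$ be a cluster point. The graph of $\T$ is closed, so \eqref{eq:ppa} gives $0\in\T(\bw^*)$, and we may take $\bar\bw=\bw^*$ in \eqref{eq:fejer}. Then $\norm{\bw^k-\bw^*}_\Phi$ is nonincreasing and tends to zero along a subsequence. Hence $\bw^k\to\bw^*$, and $\bx^*$ is a v-GAE by Proposition~\ref{prop:zer}.
\done

\end{document}
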